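# Counting Basis Functions in Sparsity-Constrained Non-Negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Heiler and Schnörr (2006) control the sparseness of both factors in non-negative matrix factorization (NMF) by second order cones. We ask how many basis functions an exact factorization of a matrix $V$ needs under these constraints, provided that some number suffices. If the max-sparsity bounds on both factors allow at most $k\ge2$ zeros per vector, then $\operatorname{rank}V+k^{O(k)}$ basis functions suffice, whatever the size of $V$ and the min-sparsity bounds. An excess of $2^{\Omega(k)}$ over the rank does occur. For large $n\times n$ matrices with a common max-sparsity bound $0<s<1$, the worst case is $n+o(n)$ when $s$ is below a constant multiple of $\log n/(n\log\log n)$, and $\Theta(n^2)$ when $s\ge18(\log_2n)/n$.

**Keywords:** non-negative matrix factorization, sparsity, second order cones, Carathéodory number, S-lemma

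## 1. Introduction

Ordinary NMF reproduces every non-negative $m\times n$ matrix with $\min(m,n)$ basis functions, because one factor can be the identity. Hoyer (2004) proposed to prescribe the sparseness of the factors, and Heiler and Schnörr (2006) confined it to intervals. In their formulation the upper bounds are second order cone constraints and the lower bounds are reverse-convex. Their Proposition 2 identifies the sparsity level at which the cone first leaves the non-negative orthant.

Upper bounds on both factors exclude the identity, so the argument above is lost. How many basis functions can then be needed? The answer is governed by the *zero budget* $\delta$, a reparametrization of the max-sparsity bound whose integer part is the number of zeros a feasible vector may have. The threshold of Heiler and Schnörr is $\delta=1$. For matrices $V$ that have an exact constrained factorization, we prove the following.

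| Budgets of both factors | Basis functions needed | Statement |
|---|---|---|
| at most $1$, no min-sparsity bounds | exactly $\operatorname{rank}V$ | Proposition 1 |
| at most $\delta$, where $\delta\ge2$ | at most $\operatorname{rank}V+\delta^{O(\delta)}$ | Theorem 11 |
| equal to $\delta\ge21$, with $m,n$ large | at least $\operatorname{rank}V+2^{\Omega(\delta)}$ for some $V$ | Theorem 14 |

For square matrices, the worst case therefore passes from linear to quadratic between budgets of order $\log n/\log\log n$ and $\log n$. The last two bounds hold for all min-sparsity constraints, including Hoyer's equality constraints. The transition is thus determined by the convex constraints.

The first row combines known ideas: the normal form for maps between Lorentz cones (Hildebrand, 2005) and the rank-one decomposition of Sturm and Zhang (2003). Closely related results on simplices between quadrics are due to Gibson et al. (2022) and Drozdov (2023). For $\delta>1$ the cone is cut by every facet of the orthant. Quadratic forms on cut balls are well understood for one cut (Sturm and Zhang, 2003) and for non-intersecting cuts (Burer and Yang, 2015), and they can be minimized by enumerating faces (Bienstock and Michalka, 2014). Here the cuts may intersect, and their number grows with the dimension. The only earlier general bound we know for our problem is Carathéodory's, $mn$. Our main tool is a version of the S-lemma (see Pólik and Terlaky, 2007) in which only $\delta^{O(1)}$ cuts have to be considered at a time.

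Quadratic lower bounds are classical for completely positive matrices (Drew et al., 1994), and we use the method of pinning down factors as zeros of non-negative quadratic forms (cf. Bomze et al., 2015). McCormack (2025) shows that order constraints can also raise the maximal rank. What is new in our example is that a logarithmic budget is enough.

**Organization.** Section 2 states the problem and Section 3 treats the threshold $\delta=1$. Section 4 derives optimality conditions and uses them to describe the zeros of supporting forms. Section 5 proves the upper bound and Section 6 the lower bound. Section 7 concludes.

**Notation.** The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean norm. For a symmetric matrix or bilinear form $B$ we write $B(x,y)$ and $B(x)=B(x,x)$. Inequalities between vectors hold entrywise, and $B\succeq0$ means positive semidefinite. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

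## 2. Exact Sparsity-Constrained Factorization

This section introduces the constraints and the quantities to be bounded.

### 2.1 Sparsity-Constrained NMF

The sparseness of $0\ne x\in\mathbb R^n_+$ is $\operatorname{sp}(x)=(\sqrt n-e^\top x/\|x\|)/(\sqrt n-1)$. Given $V\in\mathbb R_+^{m\times n}$, the problem of Heiler and Schnörr is

$$
\begin{aligned}
\min_{W\in\mathbb R_+^{m\times r},\,H\in\mathbb R_+^{r\times n}}\quad&\|V-WH\|_F^2\\
\text{s.t.}\quad&s_w^{\min}\le\operatorname{sp}(W_{\bullet i})\le s_w^{\max},\\
&s_h^{\min}\le\operatorname{sp}(H_{i\bullet})\le s_h^{\max},\qquad i=1,\dots,r.
\end{aligned}\tag{1}
$$

We admit zero columns and rows, and we allow the intervals to be single points.

### 2.2 The Zero Budget

For a max-sparsity bound $0<s\le1$ in dimension $n$, put

$$
\delta=n-\big(\sqrt n-(\sqrt n-1)s\big)^2,\qquad J=\frac{ee^\top}{n-\delta}-I.
$$

Then $0<\delta\le n-1$ and $(n-1)s\le\delta\le2ns$. The form $J$ has signature $(1,n-1)$, and $J(\Delta)=-\|\Delta\|^2$ whenever $e^\top\Delta=0$. The second order cone and its non-negative part are

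$$
C=\{x: e^\top x\ge0,\ J(x)\ge0\},\qquad K=C\cap\mathbb R^n_+.
$$

A non-zero $x\ge0$ has $\operatorname{sp}(x)\le s$ exactly when $x\in K$, and $\operatorname{sp}(x)=s$ exactly when $J(x)=0$. By the Cauchy–Schwarz inequality, a non-zero $x\in K$ has at most $\delta$ zeros. If it has exactly $\delta$ zeros, its other entries are equal.

Call $x$ *normalized* if $e^\top x=n$. For normalized $x=e-z$ and $x'=e-z'$ we have

$$
J(x,x')=R^2-z^\top z',\qquad R^2=\frac{n\delta}{n-\delta}\le\delta(\delta+1).
$$

If both lie in $C$, it follows that

$$
\|z\|\le\delta+1,\qquad \tfrac12\|z-z'\|^2\le J(x,x')\le2(\delta+1)^2.\tag{2}
$$

In particular, $J(x,x')\ge0$ on $C\times C$, with strict inequality for linearly independent vectors.

### 2.3 The Number of Basis Functions

Let $\delta_w,J_w,K_w$ belong to $(m,s_w^{\max})$ and $\delta_h,J_h,K_h$ to $(n,s_h^{\max})$. We drop the subscript of $J$ when the argument determines it.

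A *term* is a matrix $wh^\top$ with $w\in K_w$ and $h\in K_h$. It is *tight* if $J(w)=J(h)=0$. Let $\mathcal V$ be the convex cone of finite sums of terms. For $V\in\mathcal V$, let $\rho(V)$ be the least number of terms with sum $V$, and $\rho_=(V)$ the least number of tight terms. For any min-sparsity bounds, the least $r$ at which (1) has value zero lies between $\rho(V)$ and $\rho_=(V)$.

Terms are entrywise bounded by their sum. Hence sums of at most $r$ terms form a closed set. By Carathéodory's theorem, $\rho\le mn$, so $\mathcal V$ is closed.

### 2.4 Assumptions

Throughout, $m,n\ge2$ and $s_w^{\max},s_h^{\max}>0$. We write

$$
d=\lceil\max(\delta_w,\delta_h)\rceil+1\ge2.
$$

## 3. The Threshold $\delta=1$

Up to the threshold, max-sparsity constraints cost no additional basis functions.

**Proposition 1** *If $\delta_w,\delta_h\le1$, then $\rho(V)=\operatorname{rank}V$ for all $V\in\mathcal V$.*

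**Proof** A vector with a negative entry has $e^\top x<\sqrt{n-1}\,\|x\|$, so $K=C$ when $\delta\le1$. After linear changes of coordinates, both cones are standard self-dual Lorentz cones, with $J=\operatorname{diag}(1,-I)$.

Let $k=\operatorname{rank}V$. The matrices $V$ and $V^\top$ map each cone into the other, which settles $k\le1$. For $k\ge2$ their ranges meet the interiors of the cones. Lorentz automorphisms move both ranges onto the first $k$ coordinates. Deleting the other coordinates preserves cone membership, so it suffices to show that $k$ terms are enough when $m=n=k$.

By closedness we may add $\varepsilon e_1e_1^\top$ to $V$, where $e_1$ is the first unit vector. Then $x^\top Vy\ge\varepsilon x_1y_1$ on the cones, so this function attains its minimum subject to $J(x)=J(y)=1$. Move the minimizer to $(e_1,e_1)$ by automorphisms. Stationarity makes $V$ block diagonal, and a singular value decomposition of its lower block makes it diagonal and non-negative. Also $\operatorname{tr}(JV)\ge0$, since this holds for each term.

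Choose an orthogonal $O$ for which $O^\top V^{1/2}JV^{1/2}O$ has constant diagonal, as is possible for any symmetric matrix. The $k$ columns $x_i$ of $V^{1/2}O$ satisfy $V=\sum x_ix_i^\top$ and $J(x_i)\ge0$. Up to sign, they lie in the cone. ■

The conclusion fails immediately above the threshold.

**Proposition 2** *If $m=n$ and $1<\delta_w=\delta_h<n-1$, then some $V\in\mathcal V$ has rank $3$ and $\rho(V)=4$.*

**Proof** Since $1<n-\delta_w<n-1$, there is a vector $p$ with $J(p)=0$, $p_1=0$, all other entries positive, and $p_2\ne p_3$. Obtain $p'$ by exchanging entries 2 and 3. Obtain $\tilde p,\tilde p'$ from $p,p'$ by exchanging entries 1 and 2. These four vectors span a space of dimension three, with the single relation

$$
p_2'p-p_2p'=p_2'\tilde p-p_2\tilde p'.
$$

Any three are independent, so their four matrices $xx^\top$ are independent. Let $V$ be the sum of these matrices.

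As $\operatorname{tr}(JV)=0$, (2) forces each term of any decomposition to be $yy^\top$ with $J(y)=0$. Then $y$ lies in the range of $V$, and $V_{12}=0$ gives $y_1y_2=0$. Thus $y$ lies in the span of $p,p'$ or of $\tilde p,\tilde p'$. Since $J(ap+bp')=2abJ(p,p')$, and likewise for the other pair, $y$ is a multiple of one of the four vectors. By independence, all four occur. ■

## 4. Supporting Forms and Optimality

A boundary point of $\mathcal V$ is a sum of terms that minimize a bilinear form. We study these minimizers and their quadratic counterparts.

### 4.1 Optimality Conditions

We use two kinds of subspaces $U$:

- A *coordinate subspace* is $\{w\in\mathbb R^m:w_S=0\}$ with $|S|<\delta_w$, or $\{h\in\mathbb R^n:h_{S'}=0\}$ with $|S'|<\delta_h$.
- A subspace of $\mathbb R^m\times\mathbb R^n$ is *balanced* if both projections are injective on it and all its elements $v=(w,h)$ satisfy $J_w(w)=J_h(h)$. This common value is denoted by $J(v)$.

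In both cases, let $K_U=\{v\in U:v\ge0,\ J(v)\ge0\}$. This cone is convex, and $J(v,v')>0$ for independent $v,v'\in K_U$. For a coordinate subspace, $K_U$ spans $U$, $\dim U\ge2$, and $J$ is non-degenerate on $U$. For a balanced subspace, non-zero elements of $K_U$ have at most $2d-2$ zeros. A coordinate is *live* if it does not vanish identically on $U$.

For $0\ne x\in K_U$, define

$$
T(x)=\{\Delta\in U:\ e^\top\Delta=0,\ J(x,\Delta)=0,\ \Delta_j=0\text{ whenever }x_j=0\}.
$$

In the balanced case, $e^\top\Delta$ is summed over the first block only. The form $J$ is negative definite on $T(x)$. In the coordinate case, $T(x)$ has codimension at most $d+1$ in the ambient space. In the balanced case, it has codimension at most $2d$ in $U$.

**Proposition 3** *Let $K_U$ contain two independent vectors. Let a linear functional $g\ge0$ on $K_U$ vanish at $0\ne x\in K_U$. There are $\lambda\ge0$ and a vector $\mu\ge0$, supported on live coordinates where $x$ vanishes, such that*

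$$
g(y)=\lambda J(x,y)+\mu^\top y\qquad(y\in U).
$$

*They can be chosen so that for all $\Delta\in T(x)$ and $\varepsilon>0$, some $\eta\in U$ satisfies $2g(\eta)\le-\lambda J(\Delta)+\varepsilon$ and $x+t\Delta+t^2\eta\in K_U$ for all small $t>0$.*

**Proof** Let $A$ be the set of live coordinates where $x$ vanishes. If $J(x)>0$, then $g\ge0$ on $\{\eta\in U:\eta_A\ge0\}$. Apply Farkas' lemma and take $\lambda=0$, $\eta=0$.

If $J(x)=0$, consider the linear program

$$
\lambda=\min\{g(\eta):\eta\in U,\ \eta_A\ge0,\ J(x,\eta)=1\}.
$$

A multiple of any vector of $K_U$ independent of $x$ is feasible. Every feasible $\eta$ has $x+t\eta\in K_U$ for small $t>0$, so $\lambda\ge0$. Linear programming duality supplies $\mu$.

Let $\eta_0$ be a minimizer and take $\eta=\theta\eta_0$, with $2\theta$ slightly larger than $-J(\Delta)$. Then $g(\eta)=\theta\lambda$. The curve is non-negative for small $t$, and along it $J=t^2(J(\Delta)+2\theta)+o(t^2)>0$. ■

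We apply this in two settings. In each, the second order condition follows from the coefficient of $t^2$ along these curves.

**Bilinear setting.** Let $U\subset\mathbb R^m$ and $U'\subset\mathbb R^n$ be coordinate subspaces, and let $w^\top Qh\ge0$ on $K_U\times K_{U'}$. A *zero* is a pair of normalized vectors in these cones with $w^\top Qh=0$. It has multipliers satisfying

$$
\begin{aligned}
y^\top Qh&=\lambda J(w,y)+\mu^\top y&&(y\in U),\\
w^\top Qy'&=\lambda'J(h,y')+\mu'^\top y'&&(y'\in U').
\end{aligned}\tag{3}
$$

Moreover, $2\Delta^\top Q\Delta'+\lambda\|\Delta\|^2+\lambda'\|\Delta'\|^2\ge0$ on $T(w)\times T(h)$. Equivalently,

$$
|\Delta^\top Q\Delta'|\le\sqrt{\lambda\lambda'}\,\|\Delta\|\|\Delta'\|\quad\text{on }T(w)\times T(h).\tag{4}
$$

**Quadratic setting.** Let $U$ be balanced, let $K_U$ contain two independent vectors, and let the quadratic form $B$ be non-negative on $K_U$. A *zero* is a vector $0\ne v\in K_U$ with $B(v)=0$. Taking $g=B(v,\cdot)$ gives

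$$
B(v,y)=\lambda J(v,y)+(\mu,\mu')^\top y\quad(y\in U),\qquad B-\lambda J\succeq0\text{ on }T(v).\tag{5}
$$

Fix such multipliers for every zero. A zero is *free* if $\mu$ and $\mu'$ both vanish, and *blocked* otherwise.

### 4.2 Multipliers with Disjoint Supports

We show that few zeros can be blocked by disjoint sets of coordinates. Many such zeros would produce more directions of negative curvature than (4) and (5) allow.

A *fan* in $K_w$ or $K_h$ is a family $(x_i,\mu_i)$ of normalized points of the cone and non-zero vectors $\mu_i\ge0$, with $\mu_i^\top x_i=0$ and with pairwise disjoint supports of the $\mu_i$.

**Proposition 4** *Given a fan of size $N$ and numbers $a_i\ge0$, put $g_i(y)=a_iJ(x_i,y)+\mu_i^\top y$ and define the weights $\alpha_i=a_i+e^\top\mu_i$.*

*(a) On some set of at least $N/(9d^2)$ indices, chosen independently of the $a_i$, all $i\ne l$ satisfy*

$$
\tfrac18\le J(x_i,x_l)\le2d^2,\qquad\tfrac18\alpha_i\le g_i(x_l)\le2d^2\alpha_i.
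$$

*(b) Let all $\alpha_i\le1$, let $p\ge1$ be an integer, and let $0<\varepsilon\le1$. If $N$ exceeds a fixed power of $dp/\varepsilon$, then some set $I$ of $p$ indices satisfies*

$$
\sum_{i,l\in I}c_ic_l\,g_i(x_l)\le\sum_{i\in I}\Big(\varepsilon-\frac{\alpha_i}4\Big)c_i^2\qquad\text{whenever }\sum_{i\in I}c_i=0.
$$

**Proof** Put $z_i=e-x_i$, $b_i=e^\top\mu_i$ and $u_i=\mu_i/b_i$. The $u_i$ are orthogonal and have norm at most one. Also $u_i^\top x_l=1-u_i^\top z_l$, so $u_i^\top z_i=1$. By (2), $\sum_i(u_i^\top z_l)^2\le d^2$ for each $l$. Thus at most $Nd^2/\theta^2$ ordered pairs have $|u_i^\top z_l|>\theta$. Turán's theorem gives at least $N/(1+2d^2/\theta^2)$ indices on which

$$
|u_i^\top z_l|\le\theta\qquad(i\ne l).\tag{6}
$$

For (a), take $\theta=1/2$. Then $\|z_i-z_l\|\ge u_i^\top(z_i-z_l)\ge1/2$ and $1/2\le u_i^\top x_l\le3/2$. Now use (2).

For (b), take $\theta=\varepsilon/(4pd^2)$. By the pigeonhole principle, choose $p$ indices satisfying (6) whose $a_i$ lie in one interval $[a,a+\theta]$ with $a\ge0$. Put $z=\sum c_lz_l=-\sum c_lx_l$. Then

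$$
\|c\|\|z\|\ge\sum_ic_iu_i^\top z\ge(1-p\theta)\|c\|^2,
$$

so $\|z\|\ge\|c\|/2$. Consequently,

$$
\begin{aligned}
-\sum_{i,l}c_ic_lg_i(x_l)&=\sum_ic_ia_iz_i^\top z+\sum_ic_ib_iu_i^\top z\\
&\ge a\|z\|^2-\theta pd^2\|c\|^2+\sum_ib_ic_i^2-\theta p\|c\|^2\\
&\ge\sum_i(a_i/4+b_i-\varepsilon)c_i^2.
\end{aligned}
$$

This proves (b). ■

Both conclusions pass to subsets of indices. They can therefore be obtained for two fans in succession, still with polynomial bounds.

**Proposition 5** *Let $B$ be a quadratic form on a subspace of $\mathbb R^m\times\mathbb R^n$, positive semidefinite on a subspace of codimension at most $2d+2$ in its domain. Let $N$ vectors $v_i=(w_i,t_ih_i)$ of the domain, with $t_i>0$, satisfy*

$$
B(v_i,v_l)=a_iJ(w_i,w_l)+\mu_i^\top w_l+t_l\,\mu_i'^\top h_l\qquad\text{for all }i,l,
$$

*where $a_i\ge0$ and $(w_i,\mu_i)$ is a fan. Let $\Lambda\ge1$. Suppose either that all $\mu_i'=0$, or that $(h_i,\mu_i')$ is a fan and all $t_i\in[\Lambda^{-1},\Lambda]$. Then $N\le(d\Lambda)^{O(1)}$.*

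**Proof** Define $g_i,\alpha_i$ for the first fan as above. Put $g_i'(y)=\mu_i'^\top y/t_i$, $\alpha_i'=e^\top\mu_i'/t_i$ and $\beta_i=\alpha_i+\alpha_i'$. Then

$$
B(v_i,v_l)=g_i(w_l)+t_it_l\,g_i'(h_l).
$$

After applying Proposition 4(a) to each fan present, this value lies between $\beta_i/(8\Lambda^2)$ and $2d^2\Lambda^2\beta_i$ for $i\ne l$. Since $B$ is symmetric, the $\beta_i$ agree within the factor $\Gamma=16d^2\Lambda^4$. Scale $B$ so that $\Gamma^{-1}\le\beta_i\le1$.

If $N$ exceeds a suitable power of $d\Lambda$, we can apply Proposition 4(b) to each fan with $\varepsilon=1/(16\Gamma\Lambda^4)$ and retain $2d+5$ indices. For $c\ne0$ with $\sum c_i=\sum t_ic_i=0$, using the coefficients $t_ic_i$ in the second fan gives

$$
B\Big(\sum c_iv_i\Big)\le\Big(2\Lambda^2\varepsilon-\frac1{4\Gamma\Lambda^2}\Big)\|c\|^2<0.
$$

So $B$ is negative definite on a subspace of dimension $2d+3$, a contradiction. ■

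**Proposition 6** *There is a bound $\tau=d^{O(1)}$ with the following property. In either setting of Section 4.1, there is a set of at most $\tau$ live coordinates such that every blocked zero vanishes at one of them.*

**Proof** As in the sunflower argument of Erdős and Rado (1960), take a maximal family of blocked zeros whose multipliers $(\mu_i,\mu_i')$ have disjoint supports. Every blocked zero vanishes somewhere on the union of these supports, and each support has fewer than $2d$ elements. It suffices to bound the size of the family by $d^{O(1)}$.

Keeping a third of the family and possibly exchanging the blocks, we may assume that all $\mu_i\ne0$ and that the $\mu_i'$ are all zero or all non-zero. After normalization we have one or two fans. Apply Proposition 4(a) to each. We may assume that at least three indices remain.

*Quadratic setting.* Scale the zeros to $v_i=(w_i,t_ih_i)$ with $w_i,h_i$ normalized. If there are two fans, the identity $J(w_i,w_l)=t_it_lJ(h_i,h_l)$ places $t_it_l$ in $[(16d^2)^{-1},16d^2]$ for $i\ne l$. Since $t_i^2=(t_it_l)(t_it_j)/(t_lt_j)$, both $t_i$ and $1/t_i$ are at most $d^{O(1)}$. Let $\lambda_*=\min\lambda_i$. By (5), Proposition 5 applies to $B-\lambda_*J$ with $a_i=\lambda_i-\lambda_*$.

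*Bilinear setting.* Let $\sigma^2=\min\lambda_i\lambda_i'$ be attained at index $1$. The form

$$
B\big((w,h)\big)=2w^\top Qh-\sigma^2J(w)-J(h)
$$

on $U\times U'$ is positive semidefinite on $T(w_1)\times T(h_1)$ by (4). With $t_i=\lambda_i'$ and $v_i=(w_i,t_ih_i)$, equations (3) give

$$
B(v_i,v_l)=(\lambda_i\lambda_i'-\sigma^2)J(w_i,w_l)+t_i\mu_i^\top w_l+t_l\mu_i'^\top h_l.
$$

It remains to verify the conditions on $t_i$ in Proposition 5. If all $\mu_i'=0$, then $0<w_l^\top Qh_i=\lambda_l'J(h_l,h_i)$ for $i\ne l$, so all $t_l>0$.

Suppose there are two fans. For $i\ne l$, Proposition 4(a) compares $w_l^\top Qh_i$ with both $\lambda_i+e^\top\mu_i$ and $\lambda_l'+e^\top\mu_l'$. As there are at least three indices, all these weights agree within the factor $\Gamma=(16d^2)^3$. We may assume that $Q$ was scaled so that they lie in $[\Gamma^{-1},1]$.

Unless the family already has size $d^{O(1)}$, apply Proposition 4(b) to the first fan with $a_i=\lambda_i$, $p=2d+3$ and $\varepsilon=1/(8\Gamma)$. Counting dimensions, some $c\ne0$ on the selected indices has

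$$
\Delta=\sum c_iw_i\in T(w_1),\qquad\Delta'=\sum c_ih_i\in T(h_1).
$$

In particular $\sum c_i=0$. By (2) and (4),

$$
\frac{\|c\|^2}{8\Gamma}\le-\Delta^\top Q\Delta'\le\sigma pd^2\|c\|^2.
$$

Thus $1/\sigma\le d^{O(1)}$. Finally $\sigma^2\le\lambda_i\lambda_i'\le t_i\le1$, so Proposition 5 applies. ■

### 4.3 Zero Sets

We now add the free zeros. For a balanced $U$, write $Z_U=\{v\in K_U:J(v)=0\}$.

**Proposition 7** *In the bilinear setting, let $U,U'$ be given by $S,S'$, and let $Q$ not vanish on $U\times U'$. There are at most $\tau+2$ live coordinates, vectors $w_0,h_0$, and a number $\sigma>0$ such that every zero $(w,h)$ satisfies one of the following:*

*(i) it vanishes at one of these coordinates;*

*(ii) $w=w_0$ or $h=h_0$;*

*(iii) its multipliers satisfy $\lambda\lambda'=\sigma^2$, and $(w,th)\in Z_E$ for some $t>0$.*

*Here $E$ is the balanced subspace*

$$
E=\{(w,h)\in U\times U':\ \operatorname{supp}(Qh-\sigma J_ww)\subset S,\ \operatorname{supp}(Q^\top w-\sigma J_hh)\subset S'\}.\tag{7}
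$$

**Proof** Proposition 6 covers the blocked zeros. A free zero with $\lambda=0$ has $h$ in the convex cone $G=\{h\in K_{U'}:y^\top Qh=0\text{ for all }y\in U\}$. This cone contains no interior point of $K_{U'}$, since otherwise every functional $w^\top Q$ with $w\in K_U$ would vanish on $U'$. Hence $G$ lies in a ray or some live coordinate vanishes on it: otherwise a sum of its elements would be interior. This gives (ii), or (i) with one more coordinate. The case $\lambda'=0$ is symmetric.

For two distinct free zeros with positive $\lambda,\lambda'$, equations (3) give

$$
\lambda_1J(w_1,w_2)=\lambda_2'J(h_1,h_2),\qquad\lambda_2J(w_1,w_2)=\lambda_1'J(h_1,h_2).
$$

One value of $J$ is positive, hence both are. So $\lambda\lambda'$ has a common value $\sigma^2$ on all such zeros. If there are none, choose any $\sigma>0$. Each has $\lambda J(w)=w^\top Qh=0$ and satisfies (iii) with $t=\sigma/\lambda$.

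On $E$ we have $\sigma J(w)=w^\top Qh=\sigma J(h)$. Its projections are injective because $J$ is non-degenerate on $U$ and on $U'$. ■

The quadratic counterpart is our version of the S-lemma.

**Proposition 8** *Let $U$ be balanced and let the quadratic form $B$ be non-negative on $Z_U$. Then at least one of the following holds:*

*(a) $B-\lambda J\succeq0$ on $U$ for some $\lambda\in\mathbb R$.*

*(b) There are at most $\tau+1$ live coordinates and a subspace $F\subset U$ with $\dim F<2d$ such that every $v\in Z_U$ with $B(v)=0$ vanishes at one of these coordinates or lies in $F$.*

**Proof** If $K_U$ lies in a ray, (b) holds. Otherwise consider the compact slice $e^\top w=m$ of $K_U$. For large $\kappa$, the form $B+\kappa J$ is concave there. Every extreme point of the slice either has $J=0$ or is one of the finitely many vertices of $\{v\in U:v\ge0,\ e^\top w=m\}$. Hence $B+\kappa J\ge0$ on $K_U$ for large $\kappa$. Replacing $B$ by this form changes neither alternative and puts us in the quadratic setting.

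Proposition 6 covers the blocked zeros. Two free zeros satisfy $\lambda_1J(v_1,v_2)=B(v_1,v_2)=\lambda_2J(v_1,v_2)$, so independent ones share the same $\lambda$. Let $F$ be the span of the free zeros. If $\dim F<2d$, or if a live coordinate of $U$ vanishes on $F$, then (b) follows.

Otherwise $F$ lies in the kernel of $B-\lambda J$ on $U$. A sum $\bar v$ of free zeros spanning $F$ is positive on every live coordinate and has $J(\bar v)>0$. A generator $u$ of an extreme ray of $F\cap\mathbb R_+^{m+n}$ has at least $\dim F-1\ge2d-1$ zeros, so $J(u)<0$.

Given $\Delta\in U$, choose $\varepsilon>0$ so small that $\bar v+\varepsilon\Delta$ is non-negative with $J>0$. For some $t>0$, the vector $y=\bar v+\varepsilon\Delta+tu$ lies in $Z_U$. Therefore

$$
0\le B(y)=(B-\lambda J)(y)=\varepsilon^2(B-\lambda J)(\Delta),
$$

which is (a). ■

## 5. Decomposition Procedures

We decompose $V\in\mathcal V$ in two stages. The first passes to a few balanced subspaces that nearly coincide. The second shrinks them together, so that the rank is paid for only once. The procedures serve as existence proofs, and we make no claim about running time.

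### 5.1 Peeling and Discarding

Let $\mathcal A$ be a closed set of non-negative matrices, invariant under non-negative scaling, and let $X\ne0$ be a sum of its elements. The cone of such sums is closed and pointed. To *peel* $X$, choose $0\ne A\in\mathcal A$, and subtract and output the largest multiple of $A$ that leaves a remainder in the cone.

The remainder lies on the relative boundary. So there is a linear functional that is non-negative and not identically zero on $\mathcal A$, and that vanishes on every summand of any decomposition of the remainder. This is the usual step in bounding Carathéodory numbers by chains of faces (see Ito and Lourenço, 2016).

The matrices $wh^\top$, or $vv^\top$, with $v=(w,h)$ in a subspace $E$ span at most $(\dim E)^2$ dimensions. To *discard* $E$, use Carathéodory's theorem to rewrite the summands assigned to it as multiples of at most $(\dim E)^2$ of them, and output these. Outputs are always subtracted from the remainder.

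We compare subspaces by $\operatorname{def}(U,U')=\dim U-\dim(U\cap U')$. This number does not increase when $U$ is replaced by a subspace. It increases by at most one when $U'$ is cut by a hyperplane.

### 5.2 Reduction to Balanced Subspaces

The first stage maintains a list of pairs $(S,S')$ with $|S|<\delta_w$ and $|S'|<\delta_h$. The remainder is a sum of terms $wh^\top$, each with $w_S=0$ and $h_{S'}=0$ for some listed pair.

- **Initialization.** The remainder is $V$ and the only pair is $(\emptyset,\emptyset)$.
- **Iteration.** Peel with respect to all terms of the listed pairs, obtaining a form $Q$, and fix a decomposition of the remainder. While $Q$ does not vanish on the subspaces of some listed pair, remove that pair and apply Proposition 7 to it:
  - Pass terms of type (i) to children, formed by adding one of the given coordinates to $S$ or $S'$. If a child has $|S|\ge\delta_w$ or $|S'|\ge\delta_h$, one factor of its terms has a fixed direction. Output their sum as one term and do not list that child.
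  - Merge the terms of type (ii) into at most two, and output them.
  - Assign the terms of type (iii) to the subspace $E$.
- **Termination.** If pairs remain listed, discard all subspaces $E$ of this round and iterate. If none remain, discard those whose $\sigma$ is not minimal in this round, and stop. Also stop if the remainder is zero.

**Proposition 9** *The first stage outputs $d^{O(d)}$ terms. Its remainder is $X=\sum_iw_ih_i^\top$, where each $(w_i,h_i)$ lies in one of $d^{O(d)}$ sets $Z_{U_j}$. The $U_j$ are balanced and satisfy*

$$
\dim U_j\le\operatorname{rank}V+d^{O(d)},\qquad\operatorname{def}(U_j,U_l)\le4d.
$$

**Proof** The pairs form a tree of depth at most $2d$ with at most $\tau+2$ children per node. It has $P\le d^{O(d)}$ nodes, and each round removes at least one.

Let $E$ be discarded, with parameter $\sigma$. There are $\sigma'<\sigma$ and subspaces $T,T'$, orthogonal to $e$ and each of codimension at most $d+1$, on which

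$$
|\Delta^\top Q\Delta'|\le\sigma'\|\Delta\|\|\Delta'\|.
$$

A remaining pair provides these with $\sigma'=0$. If none remains, apply (4) to a term of type (iii) with the smallest parameter. (Subspaces without assigned terms are ignored throughout.) On $E\cap(T\times T')$ we have $\Delta^\top Q\Delta'=-\sigma\|\Delta\|^2=-\sigma\|\Delta'\|^2$. This intersection is therefore zero, and $\dim E\le2d+2$. The bound on the output follows.

The retained subspaces $E_j$ share $Q$ and $\sigma$. A vector of $E_j$ lies in $E_l$ if both residuals in (7) vanish entirely and the vector vanishes on $S_l,S_l'$. These are at most $4d$ linear conditions, so $\operatorname{def}(E_j,E_l)\le4d$.

Write $X=WH$ using the retained pairs $(w_i,h_i)\in Z_{E_j}$. By (7), both $QH^\top-\sigma J_wW$ and $Q^\top W-\sigma J_hH^\top$ have at most $dP$ non-zero rows. Multiplying the first by $W^\top$ shows that $QX^\top-\sigma J_wWW^\top$ has rank at most $dP$. As $J_w$ is invertible,

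$$
\operatorname{rank}W\le\operatorname{rank}X+dP.
$$

The second matrix shows that the rows of $H^\top$ add at most $dP$ dimensions to the row space of $W$. So the vectors $(w_i,h_i)$ span at most $\operatorname{rank}X+2dP\le\operatorname{rank}V+d^{O(d)}$ dimensions. Let $U_j$ be the intersection of $E_j$ with their span. ■

### 5.3 Simultaneous Shrinking

The second stage decomposes $M=\sum_iv_iv_i^\top$, where $v_i=(w_i,h_i)$. Its upper right block is $X$.

- **Initialization.** The remainder is $M$ and the list consists of the subspaces $U_j$.
- **Iteration.** Peel with respect to $\{vv^\top:v\in\bigcup_jZ_{U_j}\}$, obtaining a quadratic form $B$. Apply Proposition 8 to each listed subspace.
  - If (a) fails for some $U$, replace this one subspace by its children $\{v\in U:v_k=0\}$ for the coordinates $k$ in (b), and discard $F$. Omit children whose cone is zero.
  - Otherwise replace every $U_j$ by the kernel $U_j^+$ of $B-\lambda_jJ$ on $U_j$. Discard those whose $\lambda_j$ is not minimal.
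- **Termination.** Stop when the remainder is zero.

In the second case, any $v\in Z_{U_j}$ with $B(v)=0$ lies in $U_j^+$, by semidefiniteness. So in both cases the remainder is still generated by the listed subspaces.

**Proposition 10** *If all initial subspaces have dimension at most $k$, the second stage stops after at most $k+d^{O(d)}$ outputs.*

**Proof** Regard $U_j^+$ as the same list entry as $U_j$. The entries form a forest with at most $\tau+1$ children per node. Each generation loses a live coordinate, so the depth is at most $2d-2$. There are $P\le d^{O(d)}$ entries in total.

We claim that always

$$
\operatorname{def}(U_j,U_l)\le4d+\operatorname{depth}(U_l)\le6d.\tag{8}
$$

Branching preserves this. If $\lambda_j=\lambda_l$, semidefiniteness gives

$$
U_j^+\cap U_l=U_j^+\cap U_l^+,\tag{9}
$$

so shrinking preserves it among the retained entries.

Suppose $\lambda_j>\lambda_l$, and let $v=(w,h)\in U_j^+\cap U_l$ have $e^\top w=0$. Then

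$$
0\le(B-\lambda_lJ)(v)=-(\lambda_j-\lambda_l)\|w\|^2,
$$

so $v=0$. By (8), $\dim U_j^+\le6d+1$. Discarding thus produces at most $P(6d+1)^2$ outputs in total.

It remains to count the rounds, each of which peels once. At most $P$ rounds remove an entry. In any other round all $\lambda_j$ agree, and some subspace shrinks because $B$ is positive somewhere on $\bigcup_j Z_{U_j}$. Put

$$
Y=\bigcap_jU_j,\qquad\Psi=\sum_j(\dim U_j-\dim Y).
$$

By (8), $\Psi\le6dP^2$. By (9), the new intersection is $Y^+=Y\cap U_j^+$ for every $j$, so such a round does not increase $\Psi$.

If $Y^+\ne Y$, then every subspace shrinks. The largest listed dimension never increases, so this happens at most $k$ times. If $Y^+=Y$, then $\Psi$ decreases strictly. This happens at most $6dP^2$ times between two removals. Altogether there are at most $k+P+6dP^2(P+1)$ rounds. ■

### 5.4 The Upper Bound

**Theorem 11** *Under the assumptions of Section 2.4, every $V\in\mathcal V$ satisfies*

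$$
\operatorname{rank}V\le\rho(V)\le\rho_=(V)\le\operatorname{rank}V+d^{O(d)}.
$$

**Proof** The upper right blocks of the second-stage outputs are tight terms with sum $X$. By Propositions 9 and 10, it suffices to split each first-stage term into $(d+1)^2$ tight terms.

Let $0\ne x\in K\subset\mathbb R^n$, and choose a subspace $L\ni x$ of dimension $\min(n,d+1)$. An extreme ray of $K\cap L$ with $J>0$ would be an extreme ray of $\mathbb R^n_+\cap L$. If $L=\mathbb R^n$, it would be a coordinate axis, where $J\le0$. Otherwise it would have at least $d>\delta$ zeros. Both are impossible, so $x$ is a sum of at most $d+1$ vectors of $K$ with $J=0$. Apply this to both factors. ■

**Remark 12** *Let $V\ge0$ be arbitrary and apply Theorem 11 to its projection onto $\mathcal V$. Once $r\ge\min(m,n)+d^{O(d)}$, the optimal value of (1) is the squared distance from $V$ to this convex cone. It then depends neither on $r$ nor on the min-sparsity bounds.*

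## 6. Worst-Case Examples

We construct $N=2^q$ independent non-negative vectors, each at squared distance $O(q)$ from $e$, whose rank-one sum has no other non-negative symmetric factors. Taking all pairs of them forces $N^2$ terms.

### 6.1 A Rigid Family

Let $q\ge1$. Put $\zeta_0=1$, $\zeta_k=2(4^{-k}-64^{-k})$ for $1\le k<N$, and $\zeta_k=0$ for all other integers $k$. For $0\le l<N$ with binary digits $l_b$, the vector $f_l$ has two groups of entries:

- The $2N-1$ entries $\chi_j(l)=1-\zeta_{j-l}$, for $0\le j\le2N-2$.
- Three entries for each of the $6q$ functions
$$
\phi_{b,\beta,p}(l)=\begin{cases}4^{p\,(l\bmod2^b)}&\text{if }l_b=\beta,\\0&\text{otherwise,}\end{cases}\qquad0\le b<q,\ \ \beta\in\{0,1\},\ \ p\in\{0,1,2\}.
$$
They are $1+\cos(\theta+2\pi k/3)$ for $k=0,1,2$, where $\theta$ satisfies $1+\cos\theta=16^{-N}\phi_{b,\beta,p}(l)$.

The second group encodes $N$ scales in $O(\log N)$ entries, in the spirit of the repeated folding of Ben-Tal and Nemirovski (2001).

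The vectors $f_l$ are non-negative and have length $2N-1+18q$. Their first groups are permutations of one another. Each triple has sum $3$ and sum of squares $9/2$. So all $f_l$ have the same sum and norm, and

$$
\|e-f_l\|^2\le1+\tfrac4{15}+9q.\tag{10}
$$

For $c\in\mathbb R^N$ and a function $\phi$ of $l$, write $\phi[c]=\sum_l\phi(l)c_l$. If $\sum c_lf_l=0$, then $\sum c_l=\phi_{0,0,0}[c]+\phi_{0,1,0}[c]=0$. The equations $\chi_j[c]=0$ for $j<N$ then form a triangular system, so $c=0$. Thus the $f_l$ are linearly independent.

**Proposition 13** *If $\sum_\alpha y_\alpha y_\alpha^\top=\sum_lf_lf_l^\top$ with all $y_\alpha\ge0$, then each $y_\alpha$ is a multiple of some $f_i$.*

**Proof** Each $y_\alpha$ lies in the span of the $f_l$. Its coefficient vector $c^\alpha$ is unique, and $\sum_\alpha c^\alpha(c^\alpha)^\top=I$. All values $\chi_j[c^\alpha]$ and $\phi_{b,\beta,p}[c^\alpha]$ are non-negative.

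We first associate an index with each $c^\alpha$. The functions $\phi_{b,0,p}$ and $\phi_{b,1,p'}$ have disjoint supports, so

$$
\sum_\alpha\phi_{b,0,p}[c^\alpha]\,\phi_{b,1,p'}[c^\alpha]=0.
$$

Fix $c=c^\alpha$. For each $b$ there is therefore a digit $i_b$ with $\phi_{b,1-i_b,p}[c]=0$ for all $p$. Let $i=\sum_bi_b2^b$. The functions $\psi_{b,p}(l)=4^{p(l\bmod2^b)}$ satisfy

$$
\psi_{b,p}=\phi_{b,0,p}+\phi_{b,1,p},\qquad\psi_{b+1,p}=\phi_{b,0,p}+4^{p2^b}\phi_{b,1,p}.
$$

Hence $\psi_{b+1,p}[c]=4^{p2^bi_b}\psi_{b,p}[c]$. Put $t=\sum c_l$ and write $c=te_i+u$, with $e_i$ the $i$-th unit vector. Iterating over $b$ gives

$$
\sum_lu_l=\sum_l4^lu_l=\sum_l16^lu_l=0.\tag{11}
$$

To show that $u=0$, consider the symmetric matrix with zero diagonal and

$$
D_{jl}=16^{j+l}\big(4^{-|j-l|}-\tfrac12\big)\qquad(j\ne l).
$$

Checking the cases $l>j$, $l=j$ and $l<j$ gives

$$
D_{jl}=64^j4^l-\tfrac12\,16^j16^l-\tfrac12\,256^j\zeta_{j-l}.
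$$

By (11) and $\chi_i(i)=0$,

$$
(Du)_i=\tfrac12\,256^i\chi_i[u]=\tfrac12\,256^i\chi_i[c]\ge0.
$$

The Toeplitz matrix $G=(4^{-|j-l|})$ has symbol $15/(17-8\cos\theta)$, so $G\succeq\frac35I$. With $\tilde u_l=16^lu_l$, (11) yields $u^\top Du=\tilde u^\top(G-\frac12I)\tilde u$. Therefore

$$
c^\top Dc=2t(Du)_i+u^\top Du\ge\tfrac1{10}\|\tilde u\|^2,
$$

where we used $t=\psi_{0,0}[c]\ge0$. The left sides sum over $\alpha$ to $\operatorname{tr}D=0$. So $u=0$ for every $\alpha$. ■

### 6.2 The Lower Bound

**Theorem 14** *Let $q\ge1$ and $N=2^q$. Suppose that $m,n\ge4N+36q-1$ and*

$$
18q+3\le\delta_w<m-1,\qquad18q+3\le\delta_h<n-1.
$$

*Then some $V\in\mathcal V$ has $\operatorname{rank}V\le2N-1$ and $\rho(V)=\rho_=(V)=N^2$.*

**Proof** The vectors $w_{ij}=(f_i,f_j,1,\dots,1,t)\in\mathbb R^m$ have a common sum and norm. Consider

$$
m-\frac{(e^\top w_{ij})^2}{\|w_{ij}\|^2}=\min_a\|e-aw_{ij}\|^2.
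$$

By (10), this is below $18q+3$ at $t=1$. It tends to $m-1$ as $t\to\infty$. Choose $t$ so that it equals $\delta_w$, which means $J(w_{ij})=0$. Define $h_{ij}\in\mathbb R^n$ in the same way for $\delta_h$, and put

$$
V=\sum_{i,j}w_{ij}h_{ij}^\top.
$$

Then $\rho_=(V)\le N^2$.

Let $L,L'$ be the spans of the $w_{ij}$ and of the $h_{ij}$. Their elements are determined by the first two blocks, whose coefficient sums agree. So both have dimension $2N-1$, which bounds the rank. The isomorphism $\Phi:L\to L'$ that keeps these blocks sends $w_{ij}$ to $h_{ij}$. It preserves $J$, because

$$
J(w_{ij},w_{kl})=\tfrac12\|w_{ij}-w_{kl}\|^2=\tfrac12\|h_{ij}-h_{kl}\|^2=J(h_{ij},h_{kl}).
$$

The vector $\bar w=\sum w_{ij}$ has $J(\bar w)>0$. Hence $J$ is negative definite on the $J$-orthogonal complement of $L$, and the $J$-orthogonal projection $\Pi$ onto $L$ exists. It satisfies $J(\Pi w)\ge J(w)$, with equality only for $w\in L$. For $0\ne w\in K_w$ we also have $J(\Pi w,\bar w)=J(w,\bar w)>0$, so $\Pi w$ is a non-zero point of the second order cone. Define $\Pi'$ for $L'$ likewise. Since $\Phi\bar w=\sum h_{ij}$, the map $\Phi$ respects the two second order cones.

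By (2), the bilinear form $J_h(\Phi\Pi w,\Pi'h)$ is non-negative on $K_w\times K_h$. It vanishes at every $(w_{ij},h_{ij})$, and hence at every non-zero term $wh^\top$ of any decomposition of $V$. For such a term, $\Phi\Pi w$ and $\Pi'h$ are parallel and have $J=0$. This forces $w\in L$ and $h\in L'$. After rescaling, $h=\Phi w$.

Let $y_\alpha,y_\alpha'$ be the first two blocks of the factors of term $\alpha$. Comparing blocks of $V$ gives

$$
\sum_\alpha y_\alpha y_\alpha^\top=\sum_\alpha y_\alpha'y_\alpha'^\top=N\sum_if_if_i^\top,\qquad\sum_\alpha y_\alpha y_\alpha'^\top=\sum_{i,j}f_if_j^\top.
$$

By Proposition 13, each $y_\alpha y_\alpha'^\top$ is a multiple of a single $f_if_j^\top$. These $N^2$ matrices are independent, so at least $N^2$ terms occur. ■

With $\delta_w=\delta_h=\delta\ge21$, $q=\lfloor(\delta-3)/18\rfloor$ and $m,n$ large, the excess over the rank is at least $(2^q-1)^2=2^{\Omega(\delta)}$.

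### 6.3 Location of the Transition

**Corollary 15** *Let $m=n$ and $s_w^{\max}=s_h^{\max}=s$, and fix any min-sparsity bounds not exceeding $s$. Let $r^*$ be the least $r$ for which (1) has value zero for every $V\in\mathcal V$. There is an absolute constant $\gamma>0$ such that, for all sufficiently large $n$,*

$$
\begin{aligned}
n\le r^*&\le n+\sqrt n&&\text{if }\ 0<s\le\frac{\gamma\log n}{n\log\log n},\\
\frac{n^2}{100}\le r^*&\le n^2&&\text{if }\ \frac{18\log_2n}{n}\le s<1.
\end{aligned}
$$

**Proof** The cone $\mathcal V$ has interior points, so $r^*\ge n$. It is generated by tight terms by Theorem 11, so Carathéodory's theorem gives $r^*\le n^2$.

In the first range, $d\le2ns+2$. The excess $d^{O(d)}$ in Theorem 11 is then at most $\sqrt n$ if $\gamma$ is small enough.

In the second range, choose $N=2^q$ with $n/10<N\le n/5$. For large $n$ we have $4N+36q\le n$ and $\delta\ge(n-1)s\ge18q+3$. Also $\delta<n-1$, so Theorem 14 applies. ■

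**Remark 16** *Sums of fewer than $N^2$ terms form a closed set, so the lower bound on $\rho$ in Theorem 14 holds on a set of matrices of positive volume. The construction uses widely separated scales, however. We do not claim that the approximation error with fewer terms is large.*

## 7. Conclusion

Without min-sparsity bounds, an exact factorization needs only $\operatorname{rank}V$ basis functions as long as both sparsity cones stay inside the orthant. Beyond that threshold the excess over the rank is bounded in terms of the zero budgets alone, for all min-sparsity bounds. The excess can be exponential in the budget. For large square matrices, every common max-sparsity bound from $18(\log_2n)/n$ up to, but excluding, one makes Carathéodory's bound tight within a constant factor.

The worst-case excess lies between $2^{\Omega(\delta)}$ and $\delta^{O(\delta)}$, and we have not determined which exponent is correct. Closing this gap would remove the factor $\log\log n$ from the location of the transition.
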